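# How much space can echelon buffers save? Distribution-free bounds on the value of buffer sharing in production lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The machines of a production line share their storage space under an "echelon buffer" (EB) policy and use dedicated space under the traditional "installation buffer" (IB) policy. We ask how much space sharing can save when both policies are optimally designed. For $N$ machines, the saving is trivially at most a factor of $N-1$. Suppose that all processing times are independent and that each machine has its own arbitrary distribution with finite mean. We prove that dedicated buffers of total capacity $O\big((K\log^2N+N)\log(N/\varepsilon)\big)$ attain a fraction $1-\varepsilon$ of the throughput of every policy that holds at most $K$ parts. Conversely, for small $\varepsilon$, some lines need a capacity of order $K\min\{N,\log(1/\varepsilon)\}$, and for $\varepsilon=0$ the factor $N-1$ is attained. For $K\ge N$ and small $\varepsilon$, this determines the largest possible saving up to a factor $O(\log^3N)$. The proof is constructive. It gives a polylogarithmic approximation algorithm for the classical buffer allocation problem when the throughput target is relaxed by the factor $1-\varepsilon$. We also show that under a periodic product mix the saving can be of order $N$ even for fixed $\varepsilon$.

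## 1 Introduction

Buffers protect a production line against the variability of its machines, but buffer space is expensive, and a dedicated buffer may stand empty while a machine elsewhere is blocked. Liberopoulos (2019) proposed the EB policy to make better use of this space. The policy lets a machine place its output in any buffer further down the line. He developed an approximation for its performance with Bernoulli machines, and he set the comparison of EB with IB as the goal of that research.

Sharing requires additional material handling, so the first thing to know is how much space it can save. The comparison should be with the best dedicated design, because a designer who knows the machines will already put the space where it is most useful.

An elementary argument gives a bound. Whatever $K$ shared positions achieve can be achieved by placing $K$ dedicated positions at each of the $N-1$ buffer sites. The usual intuition about pooling suggests that a saving of this order is realistic. If failures are rare and long, one shared buffer can serve whichever machine is down, whereas dedicated buffers seem to need the same protection at every site.

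We show that this intuition fails for independent machines with fixed processing time distributions. If a fraction $\varepsilon$ of the throughput may be given up and $K\ge N$, the factor $N-1$ falls to $O(\log^2N\log(N/\varepsilon))$. The machines may all be different, their processing times may have infinite variance, and the line may be arbitrarily unbalanced. We also show that the logarithmic dependence on $\varepsilon$ is necessary, and that a saving of order $N$ does occur when the source of variability moves along the line. These results concern orders of magnitude. The constant in our upper bound is large, and we have not optimized it.

Section 2 describes the policies and states the results, and Section 3 discusses related work. Section 4 represents the line as an ordered set of operations. Section 5 decomposes the processing times, Section 6 analyzes the components in isolation, and Section 7 combines them into a design for the entire line. Section 8 presents the lines that give the lower bounds, and Section 9 concludes.

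## 2 Description of the policies and main results

The line consists of machines $M_1,\dots,M_N$, where $N\ge2$. Buffer $n$ lies between $M_n$ and $M_{n+1}$ and has capacity $C_n\ge0$. We assume the following.

1. Each machine performs its operations one at a time, in order. For $n\ge2$, operation $k$ of $M_n$ can start only after operation $k$ of $M_{n-1}$ has ended. Machine $M_1$ is never starved.
2. Operation $k$ of $M_n$ takes time $S_{n,k}\ge0$. These times are independent, and $S_{n,k}$ is distributed as a random variable $S_n$ with finite mean.
3. At least one of these means is positive.

Geometric times give the Bernoulli model. Memoryless operation-dependent failures with arbitrary repair times of finite mean are covered by counting a repair as part of the operation.

Blocking occurs before service. Under the **IB policy**, $M_n$ may start operation $k$ once $M_{n+1}$ has finished operation $k-b_n$, where $b_n=1+C_n$. We denote the throughput by $\nu^I(b)$ and the total capacity by $|b|=\sum_nb_n$.

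Under the **EB policy**, $M_n$ may start operation $k$ once $M_N$ has finished operation $k-K_n$, where $K_n=1+\sum_{m\ge n}C_m$. For given $K_1=K$, throughput is highest when all the space is in the last buffer. The policy is then CONWIP with cap $K$, and we denote its throughput by $\nu^E(K)$. No policy that holds at most $K$ parts can exceed $\nu^E(K)$, wherever it stores them, because CONWIP starts every operation as early as the cap allows.

Throughout, $\log$ has base 2, and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** *There is an absolute constant $c$ such that, for every line satisfying assumptions 1–3, every integer $K\ge1$ and every $0<\varepsilon\le1/2$, some IB design $b$ satisfies*
$$\nu^I(b)\ge(1-\varepsilon)\nu^E(K),\qquad |b|\le c\,(K\log^2N+N)\log(N/\varepsilon).$$

**Corollary 1.** *Under assumptions 1–3, let $B^*<\infty$ be the smallest total capacity of an IB design with throughput at least $\lambda>0$, and let $0<\varepsilon\le1/2$. The procedure of Section 7 returns a design $b$ with $\nu^I(b)\ge(1-\varepsilon)\lambda$ and $|b|=O\big(B^*\log^2N\log(N/\varepsilon)\big)$.*

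The procedure works directly with the processing time distributions and never evaluates a throughput.

**Theorem 2.** *Let $N\ge2$ and $K\ge1$.*

*(a) There is a line satisfying assumptions 1–3 for which $\nu^I(b)\ge\nu^E(K)$ requires $|b|\ge(N-1)K$.*

*(b) For every $0<\varepsilon\le2^{-9}$, there is such a line for which $\nu^I(b)\ge(1-\varepsilon)\nu^E(K)$ requires*
$$|b|\ge\frac K{48}\min\{N-1,\lfloor\log(1/\varepsilon)\rfloor-8\}.$$

To combine these statements, consider the smallest ratio $|b|/K$ with $\nu^I(b)\ge(1-\varepsilon)\nu^E(K)$. Let $V(N,\varepsilon)$ be its supremum over all $K\ge N$ and all lines satisfying assumptions 1–3. Then $V(N,0)=N-1$. For $0<\varepsilon\le2^{-9}$, $V(N,\varepsilon)$ equals $\min\{N,\log(1/\varepsilon)\}$ up to a factor $O(\log^3N)$.

The last result shows that Theorem 1 needs the distribution at each machine to stay fixed.

**Theorem 3.** *Let $K=3\ell$ for an integer $\ell\ge N$. There is an $N$-machine line with deterministic, periodic processing times such that $\nu^I(b)\le\frac34\nu^E(K)$ whenever $|b|\le(N-1)K/6$.*

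## 3 Literature review

Axsäter and Rosling (1993) compared echelon and installation policies in inventory systems. For production lines, the closest works to ours are Liberopoulos (2019) and Liberopoulos (2020). The second compares optimized IB, EB and CONWIP designs numerically. Matta et al. (2005) use simulation to study lines that have a shared buffer in addition to dedicated ones.

CONWIP is due to Spearman et al. (1990), and Spearman and Zazanis (1992) show that it is at least as productive as a kanban line with the same number of cards. Glasserman and Yao (1996) derive sample-path comparisons of buffer allocations. These results establish the direction of the advantage of pooling, but not its size. For general distributions, we know of no earlier bound on the space saved that improves on the order $N$.

Buffer allocation has a large literature; see Conway et al. (1988) and the survey of Weiss et al. (2019). The usual approach couples a search method with a numerical evaluation of throughput. We are not aware of a previous polylogarithmic guarantee, for arbitrary distributions, for a design rule that avoids such evaluations.

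Several of our tools are standard. The longest-path representation is described by Baccelli et al. (1992) and was applied to long lines by Glynn and Whitt (1991). Martin (2002) uses it to bound the throughput of long lines of identical machines with blocking. Slicing processing times by level, as we do, is familiar from that work and from the theory of greedy lattice animals. Treating exceptional values by their means and ordinary values by exponential moments follows Kleinberg et al. (2000). We also use the exponential bound of Kingman (1964) and the subadditive ergodic theorem (Kingman 1968).

## 4 Model of the line as an ordered set of operations

We call operation $k$ of $M_n$ the *cell* $(n,k)$, in row $n$ and column $k$. Under IB and under CONWIP, the precedence constraints generate the partial order
$$(i,k)\preceq(j,l)\iff l-k\ge d(i,j).$$
Here $d(i,j)=0$ for $i\le j$. For $i>j$, $d(i,j)=b_j+\dots+b_{i-1}$ under IB and $d(i,j)=K$ under CONWIP. Thus, for $i<j$, the cells $(j,k)$ and $(i,l)$ are incomparable exactly when $0<l-k<d(j,i)$.

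A *chain* is a set $\Gamma$ of pairwise comparable cells, and its weight $S(\Gamma)$ is the sum of their processing times. The time to finish $t$ parts is the largest weight of a chain in the first $t$ columns. By the subadditive ergodic theorem, this time divided by $t$ converges almost surely and in mean to the *cycle time* $\gamma(S)$, the reciprocal of the throughput. We write $\gamma^I$ under IB and $\gamma^E$ under CONWIP. Comparing the functions $d$ gives
$$\nu^I(b)\le\nu^E(|b|),\qquad \nu^E(K)\le\nu^I(K,\dots,K).\tag{1}$$

The cycle time is monotone and subadditive in the array $S$, and lies between $\max_nES_n$ and $\sum_nES_n$. Slicing the weight of a chain by level and using dominated convergence, we obtain for every $T\ge0$
$$\gamma\big((S-T)^+\big)\le\int_T^\infty\gamma\big(\mathbf 1\{S>w\}\big)\,dw.\tag{2}$$
Reversing both rows and columns maps CONWIP chains to CONWIP chains. Hence $\gamma^E$ does not change when the machines are put in reverse order.

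The first lemma estimates the time saved because operations can overlap.

**Lemma 1.** *Let $S$ satisfy assumption 2.*

*(a) $\gamma(S)\ge\sum_nES_n-\sum_{i<j}\big(d(j,i)-1\big)E\min(S_i,S_j)$.*

*(b) Suppose that each $S_i\in\{0,1\}$ has mean $p_i$, and put $p=\sum_ip_i$. If, for some $n$ and some integer $D\ge1$, we have $d(j,i)\ge D$ whenever $i\le n<j$, then*
$$\gamma(S)\le p-(D-1)(1-3Dp)\sum_{i\le n}p_i\sum_{j>n}p_j.$$

*Proof.* (a) Delete a lightest cell from every incomparable pair. What remains is a chain, and the deleted weight is at most the sum of the minima over these pairs.

(b) Consider cells $(j,k)$ and $(i,l)$ with $i\le n<j$ and $0<l-k<D$. Call the pair *isolated* if these are the only cells of weight one in columns $k-D+1,\dots,l+D-1$. This has probability at least $p_ip_j(1-3Dp)$. Distinct isolated pairs are disjoint, and every chain misses a cell of each. ∎

A *sweep* of an array $Y$ consists of an integrable stopping time $\tau$ of the sequence of columns, together with a chain $\Gamma$ that lies in the first $\tau$ columns and is determined by them.

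**Lemma 2.** *If $Y$ satisfies assumption 2 and $\gamma^E(Y)\le v$, then every sweep satisfies $E[Y(\Gamma)-v\tau]\le Kv$.*

*Proof.* Repeat the sweep, skipping $K$ columns after each repetition. The union of the resulting chains is a chain. By the renewal-reward theorem, $EY(\Gamma)/(E\tau+K)\le\gamma^E(Y)$. ∎

We call $E[Y(\Gamma)-v\tau]$ the *surplus* of the sweep. Sweeps that use disjoint intervals of rows can be run one after another, from upstream to downstream. The result is again a sweep, and the surpluses add.

## 5 Decomposition of the processing times

Until Section 7.3, we fix $K$, $\varepsilon$ and a target cycle time $g$, and we assume that the distributions have no atoms. Define
$$\alpha_n(w)=P(S_n>w),\qquad\alpha(w)=\sum_n\alpha_n(w),\qquad\pi(w)=\sum_{i<j}\alpha_i(w)\alpha_j(w).$$
Every pair of rows contains a row other than $n$, so for each $n$
$$\pi(w)\le\alpha(w)\big(\alpha(w)-\alpha_n(w)\big).\tag{3}$$

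### 5.1 Short operations and slacks

Choose $T>0$ such that, with $m_n=E\min(S_n,T)$,
$$4K\max_nm_n/T+54K\alpha(T)=1.\tag{4}$$
This is possible because the left side is continuous, exceeds 1 near zero and vanishes at infinity. Put $a_n=\alpha_n(T)$, $a=\alpha(T)$ and $a_{-n}=a-a_n$.

An operation is *long* if it takes more than $T$. Let $S_n^\circ$ have the law of $S_n$ given $S_n\le T$. We generate $S$ from an array $S^\circ$ of such variables by independently choosing which cells are long and giving them new times. Define
$$u=g-\int_T^\infty\big(\alpha(w)-K\pi(w)\big)dw,\qquad v=u-T\big(a-K\pi(T)\big),$$
$$\theta_n=(1-a_n)(1-Ka_{-n}),\qquad Y_n=\theta_nS_n^\circ,\qquad\delta_n=v-EY_n.$$
The number $u$ is the share of the target assigned to the truncated times $\min(S,T)$, and we call $\delta_n$ the *slack* of $M_n$. Since $Ka\le1/54$, we have $v\le u\le g$ and $\theta_n\ge3/4$.

**Lemma 3.** *If $\gamma^E(S)<g$, then $\gamma^E(Y)<v$. In particular, all slacks are positive.*

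*Proof.* Take a heaviest chain for $Y$ in the first $t$ columns. Remove every cell that is long or is incomparable with a long cell. A cell is incomparable with $K-1$ cells of each other row. Hence, given $S^\circ$, a cell in row $n$ survives with probability at least $\theta_n$. The survivors can be joined to any chain of long cells, so
$$\gamma^E(S)\ge\gamma^E(Y)+\gamma^E\big(S\,\mathbf 1\{S>T\}\big).$$
By Lemma 1(a), the last term is at least $T(a-K\pi(T))+\int_T^\infty(\alpha-K\pi)\,dw=g-v$. ∎

From now on we suppose that all slacks are positive, so that $0<\delta_n\le v\le u$. We have $EY_n=(1-Ka_{-n})(m_n-Ta_n)$. Therefore (3) and (4) give
$$u-m_n=\delta_n+Ta_{-n}-Ka_{-n}(m_n-Ta_n)-KT\pi(T)\ \ge\ \delta_n+\tfrac12Ta_{-n}.\tag{5}$$
In particular $m_n\le u$. We also have $u\ge\frac{53}{54}Ta$ and $g\ge\frac{53}{54}\int_T^\infty\alpha\,dw$. Together with (4), these inequalities yield
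$$T\le60Ku,\qquad\int_T^\infty\alpha(w)\,dw\le2g.\tag{6}$$

### 5.2 Long operations

Buffers reduce the effect of very long operations by letting them overlap. We show that a few large dedicated buffers secure as much overlap as the shared buffer does, up to an error $\varepsilon g$.

Given masses on the rows with a positive total, mark the first row at which the cumulative mass reaches each of the fractions $1/q,\dots,(q-1)/q$ of the total. This divides the line into at most $q-1$ marked rows and at most $q$ gaps. Each gap carries at most $1/q$ of the mass. We call the marked rows and the gaps the *pieces* of the *$q$-division*.

Let $J=\lceil\log(1/\varepsilon)\rceil$. If $a>0$, choose $T=w_0<w_1<\dots<w_J$ with $\alpha(w_j)=2^{-j}a$. Let $F$ be the set of buffers adjacent to a marked row in the 4-division of the masses $\alpha_n(w_j)$, for some $j<J$. Then $F$ has at most $6J$ elements. If $a=0$, let $F$ be empty.

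**Lemma 4.** *If $b_n\ge8K+1$ for all $n\in F$, then $\gamma^I\big((S-T)^+\big)\le g-u+\varepsilon g$.*

*Proof.* We may assume $a>0$. Let $w_j\le w<w_{j+1}$, and put the masses $\alpha_n(w)$ on the pieces of the $j$th division. Every gap has mass at most $\alpha(w_j)/4\le\alpha(w)/2$.

Choose a piece that has at most half of the mass on each side, and let $r$ be the mass outside it. Then $\pi(w)\le r\alpha(w)$. For a marked row this is (3). For a gap it follows from $\pi(w)\le\alpha(w)^2/2$ and $r\ge\alpha(w)/2$.

If $r>0$, the buffer between the piece and its heavier side belongs to $F$. The masses on the two sides of this buffer have product at least $r\alpha(w)/4\ge\pi(w)/4$. Apply Lemma 1(b) with $D=8K+1$. Since $3D\alpha(w)\le27Ka\le1/2$,
$$\gamma^I\big(\mathbf 1\{S>w\}\big)\le\alpha(w)-K\pi(w).$$
This inequality also holds if $r=0$, because then $\pi(w)=0$.

For $w\ge w_J$, we use $\gamma^I(\mathbf 1\{S>w\})\le\alpha(w)$ and $K\pi(w)\le\varepsilon\alpha(w)/54$. The lemma now follows from (2) and (6). ∎

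## 6 Analysis of the components in isolation

We will write the fluctuations of $\min(S,T)$ as a sum of components. Each component will use some slack and some capacity at two buffers at most.

Under IB, every chain in the first $t$ columns lies on a *path* from $(1,1)$ to $(N,t)$. The steps of a path are $(n,k)\to(n,k+1)$, $(n,k)\to(n+1,k)$, and the *backward* step $(n+1,k)\to(n,k+b_n)$, which skips $b_n-1$ columns.

For a given path, let $t_n$ be its number of cells in row $n$, and $z_n$ its number of backward steps across buffer $n$. The path crosses that buffer $2z_n+1$ times in all. Counting cells and columns gives
$$t=\sum_nt_n+\sum_n(b_n-2)z_n-(N-1).\tag{7}$$
We assign each skipped column to both rows of the step that skips it, and put
$$\ell_n=t_n+(b_{n-1}-1)z_{n-1}+(b_n-1)z_n,$$
omitting the terms that refer to nonexistent buffers.

A *component* is an array $Z$ of mean-zero variables with independent entries, identically distributed along each row, that vanishes outside an interval $I$ of rows. It has a *height* $h>0$ and a *charge* $\beta\ge0$, and is of one of three types.

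- **Type A.** $I$ is a single row, $|Z|\le h$ and $EZ^2\le\beta h$. That row is charged.
- **Type B.** The conditions are those of type A, but the charged rows are all rows outside $I$.
- **Type C.** $Z_n=P_n-EP_n$ for $n\in I$, where $0\le P_n\le h$ and $2\sum_{n\in I}EP_n\le\beta\le h$. The rows of $I$ are charged.

The *walls* of a component are the buffers, at most two, that separate $I$ from the rest of the line.

**Lemma 5.** *Fix a component, a design $b$, a horizon $t$ and $\Lambda>0$. There is a random variable $R$ such that every path $\Gamma$ satisfies*
$$Z(\Gamma)\le\beta\sum_{n\text{ charged}}\ell_n+\Lambda h\Big(1+\sum_{n\text{ wall}}(2z_n+1)\Big)+R.$$
*Moreover, $ER\le2te^{-\Lambda}E|Z|$ for types A and B, and $ER\le2te^{-\Lambda}\beta$ for type C.*

*Proof.* In column $k$, let $\xi_k$ equal $Z_k-\beta$, $-Z_k-\beta$ or $\sum_{n\in I}P_{n,k}-\beta$ for types A, B and C, respectively. We have $e^x\le1+x+x^2$ for $|x|\le1$ and $e^x\le1+2x$ for $0\le x\le1$. Hence $Ee^{\xi_k/h}\le1$ in all three cases.

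Feed the $\xi_k$ into a store of size $\Lambda h$, with content $Q_k$ and overflow $O_k$:
$$Q_0=0,\qquad Q_k=\min\{(Q_{k-1}+\xi_k)^+,\Lambda h\},\qquad O_k=(Q_{k-1}+\xi_k-\Lambda h)^+.$$
Since $\xi_k\le Q_k-Q_{k-1}+O_k$, every interval $\mathcal J$ of columns satisfies
$$\sum_{k\in\mathcal J}\xi_k\le\Lambda h+\sum_{k\in\mathcal J}O_k.\tag{8}$$

The content $Q_{k-1}$ is at most the largest of the sums $\xi_j+\dots+\xi_{k-1}$, including the empty sum. The maximal inequality for nonnegative supermartingales therefore gives $P(Q_{k-1}>x)\le e^{-x/h}$. Also $O_k\le\xi_k^+$, and $\xi_k$ is independent of $Q_{k-1}$. Thus
$$EO_k\le E\int_0^{\xi_k^+}e^{-\Lambda+(\xi_k-y)/h}dy=he^{-\Lambda}E\big(e^{\xi_k^+/h}-1\big).$$
This is at most $2e^{-\Lambda}E|Z|$ for types A and B. For type C, it is at most $he^{-\Lambda}(e^{\beta/h}-1)\le2e^{-\Lambda}\beta$.

For types A and C, divide the part of the path in $I$ into maximal visits. Their number is at most one plus the number of wall crossings. Different visits span disjoint intervals of columns, because a backward step lies between them. These intervals have total length at most $\sum_{n\in I}\ell_n$. A visit spanning $\mathcal J$ has $Z$-weight at most $\sum_{k\in\mathcal J}(\xi_k+\beta)$. Apply (8), and take $R=\sum_{k\le t}O_k$.

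For type B, write $Z(\Gamma)=\sum_{k\le t}Z_k+\sum'(\xi_k+\beta)$, where $\sum'$ runs over the columns in which the path has no cell in $I$. Each such column contains a cell of the path in a charged row or is skipped by a step with an end in a charged row. So there are at most $\sum_{n\text{ charged}}\ell_n$ such columns. The number of intervals that they form is at most one plus the number of wall crossings. Apply (8), and take $R=\sum_{k\le t}(Z_k+O_k)$. ∎

## 7 Analysis of the entire production line

Put $X_n=S_n^\circ-ES_n^\circ$. Let $U_n=T-S_n^\circ$ if the operation is long, and $U_n=0$ otherwise. Then
$$\min(S_n,T)-m_n=X_n+(U_n-EU_n).\tag{9}$$
Since $ES_n^\circ\le m_n\le u$, we have $X_n\ge-u$ and $E|X_n|\le2u$. Also $|X_n|\le T$, $EU_n\le Ta_n\le u$ and $EU_n^2\le T^2a_n$. We measure the variability of $M_n$ at level $h$ by
$$\psi_n(h)=E\min\{X_n^2/h,\,|X_n|\}.$$
For an interval $I$ of rows, write $\delta(I)=\min_{n\in I}\delta_n$.

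The design protects each machine separately against its frequent fluctuations. Its rare delays are grouped with those of its neighbors, and one pair of walls serves the whole group. This grouping takes the place of physical sharing.

**Algorithm for designing the installation buffers**

**Step 1. Initialization.** Compute the quantities of Section 5.1, and stop if some slack is not positive. Set
$$h_0=u\max\{K/N,8\},\qquad L=\lceil\log(60N)\rceil,\qquad\Lambda=\ln\big(8N(L+3)/\varepsilon\big).$$
Call $h_0,2h_0,4h_0,\dots$ the *scales*. By (6), at most $L$ scales are smaller than $T$.

**Step 2. The bottleneck.** Let $n^*$ be a row of least slack, and let $\delta'=\min_{n\ne n^*}\delta_n$. Make $X_{n^*}$ a component of type B with
$$\beta=\delta'/16,\qquad h=\max\{T,\,16EX_{n^*}^2/\delta'\}.$$

**Step 3. Frequent fluctuations.** For $n\ne n^*$, let $H_n$ be the smallest scale with $\psi_n(H_n)\le200\delta_n$. Center $X_n\mathbf 1\{X_n\le H_n\}$ and make it a component of type A, with $\beta=\delta_n/16$ and $h=3200H_n$.

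**Step 4. Rare delays.** For each scale $w<T$, let $P_{n,w}=X_n\mathbf 1\{w<X_n\le2w\}$ if $n\ne n^*$ and $w\ge H_n$, and let $P_{n,w}=0$ otherwise. Put $\mu_{n,w}=EP_{n,w}$. By the choice of $H_n$,
$$\sum_w\mu_{n,w}\le200\delta_n.\tag{10}$$
For each $w$, divide the rows into *blocks*, starting upstream. Each block is the longest interval $I$ that begins at the first unassigned row and satisfies
$$\sum_{n\in I}\mu_{n,w}\le\delta(I)/(32L).\tag{11}$$
If that row alone violates (11), it forms a block by itself. The centered variables $P_{n,w}-\mu_{n,w}$ of a block form one component:

- If the block satisfies (11), the type is C, with $\beta=\delta(I)/(16L)$ and $h=2w$.
- If it is a single row $n$ that violates (11), the type is A, with $\beta=\mu_{n,w}/3200$ and $h=6400w$.

**Step 5. Truncated long operations.** Let $n^\dagger$ maximize $a_n$, and put $a'=a_{-n^\dagger}$. Make $U_{n^\dagger}-EU_{n^\dagger}$ a component of type B, with $\beta=Ta_{n^\dagger}/16$ and $h=16T$.

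If $a'>0$, treat $U_{n^\dagger}$ and $a_{n^\dagger}$ as zero and take the 32-division of the masses $a_n$. The variables $U_n-EU_n$ of each piece form a component, of type A for a marked row and type C for a gap. In both cases $\beta=Ta'/16$ and $h=16T$.

**Step 6. Capacities.** Let $c_n$ be $\Lambda$ times the total height of the components that have buffer $n$ as a wall. Set
$$b_n=\lceil4+4c_n/u\rceil+(8K+1)\mathbf 1\{n\in F\}.$$

The moment conditions of Section 6 hold for these components. In Step 3, the variance is at most $H_n\psi_n(H_n)$. In Step 4, $EP_{n,w}^2\le2w\mu_{n,w}$. In Step 5, a marked row has $a_n\le a'$, and a gap has mass at most $a'/32$.

### 7.1 Throughput of the design

**Proposition 1.** *If all slacks are positive, the design satisfies $\gamma^I(S)\le(1+2\varepsilon)g$.*

*Proof.* Let $\beta_n$ be the total charge on row $n$. Step 2, Step 3 and the type C components of Step 4 each contribute at most $\delta_n/16$. By (10), so do the type A components of Step 4. Step 5 contributes at most $Ta_{-n}/8$, because $a'\le a_{-n}$ for all $n$ and $a_{n^\dagger}\le a_{-n}$ for $n\ne n^\dagger$. By (5),
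$$\beta_n\le(u-m_n)/4\le u/4.$$
It follows that
$$\sum_n\beta_n\ell_n\le\sum_n(u-m_n)t_n+\frac u2\sum_nb_nz_n.$$

The components add up to (9). Summing Lemma 5 over them, we find that the weight of any path in the array $\min(S,T)$ is at most
$$u\sum_nt_n+\sum_n\Big(\frac u2b_n+2c_n\Big)z_n+R+c',$$
where $R$ is the sum of the remainders and $c'$ depends on neither the path nor $t$. Step 6 ensures that $ub_n/2+2c_n\le u(b_n-2)$. By (7), the weight is therefore at most $u(t+N-1)+R+c'$.

There are at most $N(L+3)$ components. Those of types A and B have $E|Z|\le4u$, and those of type C have $\beta\le u$. Hence $ER\le8N(L+3)ute^{-\Lambda}=\varepsilon ut$. This gives $\gamma^I(\min(S,T))\le u+\varepsilon u$. Adding the bound of Lemma 4 completes the proof. ∎

### 7.2 Total capacity of the design

We now show that if the algorithm builds many high walls, then the shared line has a sweep of large surplus, which Lemma 2 forbids.

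**Lemma 6.** *Let $i\ne j$ and $\delta=\max\{\delta_i,\delta_j\}$, and let $h$ be a scale with $\psi_i(h)>200\delta$. Then $Y$ has a sweep in rows $i$ and $j$ with surplus at least $h/100$.*

*Proof.* Let $\tau=\lceil h/(200\delta)\rceil$. Then $\tau\psi_i(h)\ge h$. Since $200\delta<\psi_i(h)\le2u\le h$, we also have $\delta\tau\le h/100$. We first show that
$$E\Big(\sum_{k\le\tau}X_{i,k}^2\Big)^{1/2}\ge h/4.\tag{12}$$

Suppose that $s=\tau E[X_i^2;|X_i|\le h]\ge h^2/2$. Let $G=\sum_{k\le\tau}X_{i,k}^2\mathbf 1\{|X_{i,k}|\le h\}$. Then $EG=s$ and $EG^2\le s^2+h^2s\le3s^2$. Hölder's inequality gives $E\sqrt G\ge s^{3/2}/\sqrt{EG^2}\ge h/\sqrt6$.

Otherwise $\tau py\ge h/2$, where $p=P(|X_i|>h)$ and $y=E\big[|X_i|\,\big|\,|X_i|>h\big]\ge h$. Keeping only the first term with $|X_{i,k}|>h$, we bound the left side of (12) below by
$$\big(1-(1-p)^\tau\big)y\ge\tfrac12\min\{1,\tau p\}\,y\ge h/4.$$
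This proves (12).

Let $\Sigma_n=\sum_{k\le\tau}X_{n,k}$. By symmetrization and Khintchine's inequality, $E|\Sigma_i|$ is at least one quarter of the left side of (12). Hence $E\Sigma_i^+\ge h/32$.

The sweep takes the first $\tau$ cells of whichever of the two rows is heavier. Since $Y_n-v=\theta_nX_n-\delta_n$, its surplus is at least
$$E\max\{\theta_i\Sigma_i,\theta_j\Sigma_j\}-\delta\tau\ge\theta_iE\Sigma_i^+-\frac h{100}\ge\frac h{100}.$$
The first inequality uses Jensen's inequality conditionally on $\Sigma_i$. ∎

**Proposition 2.** *If $\gamma^E(S)<g$, the algorithm returns a design with $|b|=O\big(\Lambda(KL^2+N)\big)$.*

*Proof.* Put $W=Ku$. By Lemmas 2 and 3, the slacks are positive and every sweep of $Y$ has surplus at most $W$. We bound the total height of the components.

*Step 2.* Since $h_0\le8W$, there is a scale $h^*\in(100W,200W]$. For $n\ne n^*$, apply Lemma 6 to the rows $n$ and $n^*$ in both roles. This shows that
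$$\psi_n(h^*)\le200\delta_n,\qquad\psi_{n^*}(h^*)\le200\delta_n.$$
As $|X_{n^*}|\le T\le h^*$, the second inequality gives $EX_{n^*}^2\le200h^*\delta'$. So the height in Step 2 is $O(W)$.

*Step 3.* The first inequality gives $H_n\le h^*$. Fix a scale $h<h^*$. The rows with $H_n=2h$ satisfy $\psi_n(h)>200\delta_n$. List them in order and form disjoint pairs of consecutive members. Lemma 6 applies to each pair, with $i$ the member of larger slack.

The surpluses add, so there are at most $100W/h$ pairs, and at most $200W/h+1$ such rows. Summing over the $O(L)$ scales below $h^*$, we get
$$\sum_{n\ne n^*}H_n\le Nh_0+O(LW)=O(LW+Nu).$$

*Step 4.* Fix a scale $w<T$. The union of two consecutive blocks violates (11), because a violation persists when an interval is enlarged. Let $r=32\cdot232L$. Group the blocks into disjoint *runs* of $2r$ consecutive blocks, leaving fewer than $2r$ over. A run $I$ contains $r$ disjoint violating intervals, so
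$$\sum_{m\in I}\mu_{m,w}>232\,\delta(I).$$
Let $n$ be a row of least slack in $I$. By (10), it contributes at most $200\delta_n$ to this sum. Hence the rows of $I$ on one side of $n$ contribute at least $16\delta_n$.

Suppose that this is the downstream side. The probabilities $P(P_{m,w}>0)$ of its rows sum to at least $8\delta_n/w$, and $8\delta_n/w\le1$. So each column contains such a delay with probability at least $4\delta_n/w$.

Consider the sweep that follows row $n$ up to and including the first column with such a delay, and then takes one delayed cell of that column. This cell has $Y$-weight at least $3w/4$. The stopping time is independent of row $n$, and $\delta_nE\tau\le w/4$. The surplus is therefore at least $w/2$.

It follows that at most $2W/w$ runs are of the downstream kind. Applying the same argument to the reversed line, at most $2W/w$ runs are of the upstream kind. So there are at most $2r(4W/w+1)$ blocks at scale $w$, and their total height is $O(L(W+w))$. Since $w<T\le60W$, the sum over all scales is $O(L^2W)$.

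*Step 5.* There are at most 64 components, each of height $16T=O(W)$.

The total height is thus $O(L^2W+Nu)$. Each component has at most two walls, and $F$ has $O(\log(1/\varepsilon))$ elements. Step 6 now gives the stated bound. ∎

### 7.3 Proofs of Theorem 1 and Corollary 1

Let $\lambda>0$ be a throughput target and put $\eta=\varepsilon/3$. Add to every processing time an independent variable that is uniform on $[0,\eta/(N\lambda)]$. This removes all atoms, does not decrease $\gamma^I$, and increases $\gamma^E$ by at most $\eta/(2\lambda)$. Run the algorithm on the modified line with $g=(1+\eta)/\lambda$ and tolerance $\eta$.

By Proposition 1, any design that it returns has throughput at least
$$\frac{\lambda}{(1+\eta)(1+2\eta)}\ge(1-\varepsilon)\lambda.$$
By Proposition 2, if $\nu^E(K)\ge\lambda$, it does return a design, of total capacity $O\big((K\log^2N+N)\log(N/\varepsilon)\big)$. Taking $\lambda=\nu^E(K)$ proves Theorem 1.

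For Corollary 1, run the algorithm for $K=1,2,4,\dots$ and keep the smallest design found. Stop as soon as $K$ is at least the total capacity of that design. If this happens while $K<B^*$, the bound is immediate. Otherwise, the algorithm is run with some $K\in[B^*,2B^*)$, for which $\nu^E(K)\ge\lambda$ by (1). That run returns a design, so the procedure stops eventually. The bound follows because $N\le2B^*$. ∎

## 8 Lines in which sharing saves much space

### 8.1 Failures on many time scales: proof of Theorem 2

Let $1\le M\le N-1$, $R\ge2$ and $p=1/(12K)$. For $s=1,\dots,M$, machines $M_s$ and $M_{s+1}$ are subject to failures of class $s$. On each of these two machines, an operation takes time $R^{2s}$ with probability $pR^{-s}$. All remaining operations take no time. Write $m=\sum_nES_n$.

Consider the shared line first. For every $w\ge0$, we have $3K\alpha(w)\le1/(2R-2)$. If $1\le n\le M$ and $R^{2n-2}\le w<R^{2n}$, then both $\alpha_n(w)$ and $\alpha_{n+1}(w)$ are at least $pR^{-n}$. Lemma 1(b) with $D=K$ and (2) with $T=0$ give
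$$\gamma^E\le m-\kappa p^2M(K-1),\qquad\kappa=\big(1-R^{-2}\big)\Big(1-\frac1{2R-2}\Big).$$

Now consider an IB design, and put $e_{ij}=E\min(S_i,S_j)$. A failure class $s$ on one machine and a class $s'\ge s$ on another contribute $p^2R^{s-s'}$ to the corresponding $e_{ij}$. In particular, $\sum_{i<j}e_{ij}\ge Mp^2$.

The machines upstream of buffer $n$ carry only classes $s\le n$, and those downstream carry only classes $s'\ge n$. On each side, class $n$ occurs at most once and every other class at most twice. Therefore
$$\sum_{i\le n<j}e_{ij}\le\rho p^2,\qquad\rho=\Big(1+\frac2{R-1}\Big)^2.$$
Lemma 1(a) gives $\gamma^I\ge m-\rho p^2|b|+Mp^2$. Combining the two bounds,
$$\gamma^I-\gamma^E\ge p^2\big(\kappa MK-\rho|b|\big).\tag{13}$$

For part (a), take $M=N-1$ and choose $R$ so large that $\kappa MK/\rho>MK-1$. Then $\gamma^I\le\gamma^E$ forces $|b|\ge MK$.

For part (b), take $R=2$ and $M=\min\{N-1,\lfloor\log(1/\varepsilon)\rfloor-8\}$. Then $\kappa=3/8$, $\rho=9$ and $m<2^{M+2}p$. The throughput requirement implies $\gamma^I-\gamma^E\le\varepsilon\gamma^I\le\varepsilon m$. By (13),
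$$\tfrac38MK-9|b|\le48K\varepsilon2^M\le\tfrac3{16}K.$$
Hence $|b|\ge MK/48$. ∎

The throughput differences in these lines are very small, as Theorem 1 requires. In the next example they are large.

### 8.2 A periodic product mix: proof of Theorem 3

Production cycles through campaigns $1,\dots,N-1$, each consisting of 20 lots of $\ell$ parts. During campaign $j$, machine $M_j$ takes time $\ell$ for the first part of each lot and no time for the others. Every other operation takes one time unit. Thus every machine has average processing time one in every lot.

Under CONWIP, list a chain in order and cut it wherever the row index decreases. Consecutive pieces are separated by at least $K-1$ unused columns. A piece spanning $s$ columns lies on a staircase of at most $s+N-1$ cells, which meets each row in at most one segment.

Along any row, the partial sums of $S_{n,k}-1$ lie in $[0,\ell]$ and vanish outside the campaigns of that row. So the weight of a segment exceeds its length by at most $\ell$, and does so only if the segment ends in one of those campaigns. The piece meets at most $2+s/(20\ell)$ campaigns. Its weight is therefore at most
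$$1.05s+N-1+2\ell\le1.05s+K-1.$$
It follows that $\gamma^E\le1.05$.

Now let $|b|\le(N-1)K/6=(N-1)\ell/2$. In each lot of campaign $j$, take the first cell of row $j$ and the first $(\ell-b_j)^+$ cells of row $j+1$. Their weight lies between $2\ell-b_j$ and $2\ell$, and the cells taken in one cycle form an IB chain.

Omitting the first $N-1$ lots of every cycle leaves at least $|b|$ unused columns between cycles, so these chains can be joined. A cycle has $20(N-1)\ell$ parts and contributes weight at least
$$20\sum_j(2\ell-b_j)-2\ell(N-1)\ge28(N-1)\ell.$$
Hence $\gamma^I\ge1.4$, and $\nu^I(b)/\nu^E(K)\le3/4$. ∎

## 9 Conclusions

For independent machines with fixed processing time distributions, echelon buffers and all other ways of sharing storage save at most a factor $O(\log^2N\log(N/\varepsilon))$ of space when $K\ge N$ and throughput is matched to within a fraction $\varepsilon$. Dedicated buffers come this close because neighboring machines with rare delays can be protected as a group. The logarithmic dependence on $\varepsilon$ cannot be removed. A saving proportional to the length of the line at a fixed tolerance requires something outside this model, such as a product mix that moves variability from one machine to another.

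Several questions remain open. We do not know whether $V(N,\varepsilon)$ stays bounded as $N$ grows with $\varepsilon$ fixed. Our constants are too large for the algorithm to be used as it stands on short lines. We have also not treated dependence among the processing times of the same part, or the costs of holding and transferring parts, which a complete economic comparison of EB and IB would include.
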